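# TWO IS A CROWD: THE COST OF LEARNING TO PERSUADE BEYOND LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the framework of *Steer a Crowd*, a principal learns from bandit feedback how to recommend actions to agents whose rewards she does not know. She is charged for each episode's shortfall in value and for violating incentive constraints. For linear models the optimal total is $\tilde\Theta(T^{2/3})$. We show that for general model classes, with initial states that vary across episodes, the exponent depends on the number of agents. With two agents and a class of at most $T$ one-step games, expected regret $T^\alpha$ forces expected violation $\Omega(T^{1-\alpha/3})$. The total is therefore $\Omega(T^{3/4})$, even when the only unknown is one ReLU neuron with three inputs. We give an algorithm for Markov games whose model lies in a known finite class with bounded transition coverage. It attains this trade-off for $\alpha\in[1/2,3/4]$ with any number of agents. With one agent it attains violation $T^{1-\alpha/2}$ for $\alpha\in[1/2,2/3]$, and so keeps the rate $T^{2/3}$. Finally, in a two-agent game with adaptively chosen states, we show for every finite reward class that a truncated eluder dimension determines the coefficient of $T^{2/3}$, up to logarithmic factors.

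## 1 INTRODUCTION

A platform or regulator that recommends actions needs to know whether its recommendations are worth following. This depends on what an agent would have earned by deviating. Under bandit feedback, the only way to observe that reward is to recommend the deviation.

*Steer a Crowd* [SaC] formalizes this problem as Dynamic Incentive and Information Design (DIID) in a Markov game. It proves that regret $T^\alpha$ entails constraint violation $T^{1-\alpha/2}$, and it attains $\tilde O(T^{2/3})$ for both in linear models of dimension $d$. It also remarks that the result should extend to general function classes, with the eluder dimension in place of $d$.

The eluder dimension can be exponentially larger than the statistical complexity of a class, and ordinary contextual bandits can be learned without it (Foster & Rakhlin, 2020). We ask whether it can be removed here too. It can for one agent, and it cannot for two.

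The reason is the price of an experiment. When a lone agent is told to take its best deviation, it has no reason to object. With two agents, the deviation of the first can make the recommendation unacceptable to the second.

**Main results and contributions** All bounds are in expectation. They use the metrics of [SaC], with each initial state revealed before the principal commits.

- We construct classes of one-step, two-agent games with i.i.d. states in which regret $T^\alpha$ forces violation $\Omega(T^{1-\alpha/3})$ (Theorem 4.1). A fixed five-parameter class already has minimax total $\tilde\Theta(T^{3/4})$ (Corollary 4.4).
- We give one algorithm for finite classes of Markov games with bounded transition coverage, which includes linear transitions (Theorem 4.3). Its bounds depend on the log-size of the class and on the number of joint actions, but not on the eluder dimension. On the classes of Theorem 4.1 they are optimal in these two parameters and in $T$, up to logarithms.
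- For every finite reward class, we determine the minimax total in a two-agent game with adaptively chosen states, up to logarithmic factors and an additive $T^{2/3}$ (Theorem 5.1). The eluder dimension, truncated at the inverse of its scale, is both necessary and sufficient there.

| General classes | Optimal violation at regret $T^\alpha$ | Range of $\alpha$ | Optimal total |
|---|---|---|---|
| One agent | $T^{1-\alpha/2}$ | $[1/2,2/3]$ | $T^{2/3}$ |
| Two or more agents | $T^{1-\alpha/3}$ | $[1/2,3/4]$ | $T^{3/4}$ |

## 2 RELATED WORKS

The trade-off $(T^\alpha,T^{1-\alpha/2})$ appears in sequential persuasion (Bernasconi et al., 2022) and in information acquisition (Cacciamani et al., 2023). Bacchiocchi et al. (2024) attain it in tabular Markov persuasion processes with unknown receiver rewards. Wu et al. (2022) allow linear function approximation, but assume that the receiver's rewards are known. The closest work is [SaC], which combines unknown rewards, several agents and linear models. To our knowledge, no earlier work proves a lower bound above $T^{2/3}$ for this problem, or separates one agent from two in the exponent.

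Constrained contextual bandits have been studied with general function classes (Sridharan & Yoo, 2024; Hu et al., 2025; Sarkar & Sinha, 2026; Pandit et al., 2026). There, playing an action gives feedback on its own constraint value. An incentive constraint also involves an action that was not played, which is the source of the exponent $3/4$.

Several of our tools are borrowed. Hiding one exceptional state in each block, and reducing decisions to online estimation, follow Foster & Rakhlin (2020). Log-barrier exploration appears in Foster et al. (2020) and, over occupancy measures, in Levy et al. (2023). Our transition assumption is pushforward coverability (Amortila et al., 2024). The eluder dimension and its counting argument are due to Russo & Van Roy (2013). Foster et al. (2021) showed that a version of it is necessary for gap-dependent regret in contextual bandits.

**Notation** We write $[n]=\{1,\dots,n\}$ and $u_+=\max\{u,0\}$. TV and KL denote total variation distance and relative entropy. We use the bound $\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(q))\le (p-q)^2/(q(1-q))$.

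## 3 PROBLEM SETUP

**Markov game** There are $I$ agents and $H$ steps. The sets of states $\mathcal S$, external parameters $\Omega$, principal actions $\mathcal A$ and agent profiles $\mathcal B=\prod_i\mathcal B_i$ are finite. When $H=1$, the set $\mathcal S$ may be arbitrary. Put $K=|\mathcal A||\mathcal B|$.

Under a policy $\sigma=(\pi,\nu)$, step $h$ draws $a_h\sim\pi_h(\cdot|s_h)$, an independent $\omega_h\sim\psi_h$, and recommendations $b_h\sim\nu_h(\cdot|s_h,\omega_h,a_h)$. As in [SaC], the recommendations are carried out. Write $z_h=(s_h,\omega_h,a_h,b_h)$. The principal and agent $i$ receive rewards in $[0,1]$ with conditional means $R_h(z_h)$ and $r_h^i(z_h)$. The next state is drawn from $P_h(\cdot|z_h)$. The principal's expected total reward is $V^\sigma(s_1)$.

### 3.1 PERFORMANCE METRICS

A modification $\varphi$ of agent $i$ replaces $b^i$ by $\varphi_h(s,a,b^i)$. We write $\varphi z$ for the resulting tuple. Define
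$$\mathrm{CV}^{i,\sigma}_h(s)=\max_\varphi\mathbb E^\sigma\big[r_h^i(\varphi z_h)-r_h^i(z_h)\mid s_h=s\big],\qquad \mathrm{CV}^\sigma(s_1)=\max_i\sum_h\mathbb E^\sigma\,\mathrm{CV}_h^{i,\sigma}(s_h).$$
Let $V^\star(s_1)$ be the largest value of a policy with $\mathrm{CV}^\sigma(s_1)=0$.

Call a policy *obedient* if every $\mathrm{CV}_h^{i,\sigma}(s)$ is zero. Playing a correlated equilibrium for each $(h,s,\omega,a)$ is obedient. By doing so at unreached states, we may take the optimal policy to be obedient.

### 3.2 ONLINE LEARNING WITH BANDIT FEEDBACK

In episode $t$ the principal sees $s_1^t$, which may depend on past policies and observations. She commits to $\sigma_t$ and observes the trajectory and the rewards realized on it. Her losses are
$$\mathrm{Reg}(T)=\sum_{t\le T}\big(V^\star(s_1^t)-V^{\sigma_t}(s_1^t)\big)_+,\qquad \mathrm{CV}(T)=\sum_{t\le T}\mathrm{CV}^{\sigma_t}(s_1^t).$$
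We call their sum the *total*. The positive part and the episode-dependent initial state both come from [SaC], and our $T^{3/4}$ lower bound uses both. We do not study the additional-feedback model of [SaC]. Throughout,
$$\kappa=2\ \text{ if } I=1,\qquad \kappa=3\ \text{ if } I\ge2.$$

## 4 INCENTIVE AND INFORMATION DESIGN WITH GENERAL MODEL CLASSES

### 4.1 Trade-off between Regret and Constraint Violation

**Theorem 4.1 (Lower bound)** *Let $I,k,m,N$ be positive integers and let $T\ge32kmN$. There is a class of $(kN+1)^m$ games with $I$ agents, $H=|\Omega|=1$, $K\le4k$ and i.i.d. uniform initial states such that every algorithm satisfies, in some game of the class,*
$$\mathbb E\,\mathrm{Reg}(T)\ge\frac{T}{32N}\qquad\text{or}\qquad \mathbb E\,\mathrm{CV}(T)\ge2^{-10}\,T\Big(\frac{kmN}{T}\Big)^{1/\kappa}.$$

Take $k=m=1$ and $N$ of order $T^{1-\alpha}$. Then regret $O(T^\alpha)$ forces violation $\Omega(T^{1-\alpha/\kappa})$. For example, with two agents, regret $\sqrt T$ costs violation $T^{5/6}$, where the bound of [SaC] gives $T^{3/4}$.

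**A hard instance** The principal proposes a project $a\in[k]$, and each of two agents joins (action 1) or stays out (action 0). Rewards are Bernoulli with the means in Table 1. Only the function $g$, with values in $[-1/4,1/4]$, is unknown.

Table 1: The project game, with entries $r^1,r^2,R$

| | $b^2=1$ | $b^2=0$ |
|---|---|---|
| $b^1=1$ | $\frac12,\ 1,\ 1$ | $0,\ 1,\ 0$ |
| $b^1=0$ | $\frac12+g(s,a),\ 0,\ 0$ | $0,\ 1,\ 0$ |

The one-agent version keeps only the column $b^2=1$. For $I>2$ we add agents that have a single action.

At a state $s$, let $x_{11}$ and $x_{01}$ be the probabilities of the profiles $(1,1)$ and $(0,1)$, summed over projects. The following facts are read off the table.

- **(F1)** The principal earns $x_{11}$. Her benchmark $V^\star(s)$ is 1 if $g(s,a)\le0$ for some $a$, and 0 otherwise.
- **(F2)** If $g(s,a)\ge\varepsilon>0$ for all $a$, the violation of agent 1 is at least $\varepsilon x_{11}$.
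- **(F3)** Only the profile $(0,1)$ gives information about $g$, and the violation of agent 2 equals $x_{01}$.

Suppose $g=\varepsilon$ everywhere, except that it may vanish at one of $N$ states. Ignoring this state costs regret $T/N$. Recommending $(1,1)$ everywhere costs violation $\varepsilon T$. Searching for the state takes $N/\varepsilon^2$ samples, each of which costs a unit of violation when agent 2 is present. The three costs meet at $T^{3/4}$. The proof is in Appendix A.

### 4.2 Algorithm Design and Theoretical Guarantee

The *components* of a model at step $h$ are the laws $\psi_h$, $\mathrm{Ber}(R_h(z))$, $\mathrm{Ber}(r_h^i(z))$ for $i\in[I]$, and, if $h<H$, $P_h(\cdot|z)$. All of them may be unknown.

**Assumption 4.2** *The principal knows a finite class $\mathcal M$ of models and a number $C\ge1$ such that:*

1. *For some $M^\circ\in\mathcal M$, every true component $Q$ and its counterpart $Q^\circ$ satisfy $\mathrm{KL}(Q\|Q^\circ)\le1/T$ at every $z$.*
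2. *Every $M\in\mathcal M$ satisfies $\sum_{s'}\max_zP_h^M(s'|z)\le C$ for all $h<H$.*

The first condition holds if $\mathcal M$ contains the true model. The second holds with $C=1$ when $H=1$. It also holds with $C=d$ for transitions that are linear in $d$ features, since a barycentric spanner $z_1,\dots,z_d$ of the features gives $P_h(s'|z)\le\sum_jP_h(s'|z_j)$. Set
$$L=1+\log|\mathcal M|,\qquad W=27H^3(I+3)\,CKL.$$

**Estimation phase** Round each observed reward at random to a bit with the same mean. For each component separately, keep the Bayes posterior on $\mathcal M$ obtained from the uniform prior and the past observations of that component. The posterior means form a Markov game $\hat M$. Hats denote quantities computed in $\hat M$.

**Planning phase** Represent a policy by its normalized occupancy $x(h,z)=\hat{\mathbb P}^\sigma(z_h=z)/H$ from the current initial state. These vectors form a polytope $\mathcal P$. It is defined by nonnegativity, the flow equations of $\hat M$, and
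$$\sum_bx(h,s,\omega,a,b)=\hat\psi_h(\omega)\sum_{\omega',b}x(h,s,\omega',a,b).$$
A policy is recovered from $x$ by taking conditional probabilities. On $\mathcal P$, the function $\hat v=\hat V/H$ is linear. The function $\hat c=\widehat{\mathrm{CV}}/H$ is a maximum of linear functions, hence convex. Both take values in $[0,1]$. Put $\bar x(h,z)=\max_{x\in\mathcal P}x(h,z)$, and discard the coordinates where $\bar x=0$.

---
**Algorithm 1** (parameters $\rho\le\varepsilon\le1$). In each episode $t$:

1. Compute $\hat M$ and $\mathcal P$.
2. Let $\hat x$ maximize $\hat v$ over $\{x\in\mathcal P:\hat c(x)\le\varepsilon\}$, and put $v_0=\hat v(\hat x)$.
3. Let $\mathcal Q=\{x\in\mathcal P:\ \hat v(x)\ge v_0-\rho,\ \hat c(x)\le3\varepsilon\}$.
4. Play the policy of $x_t=\arg\max_{x\in\mathcal Q}\sum_{h,z}\bar x(h,z)\log x(h,z)$.
---

The last step gives weight to every experiment that fits within the value and violation budgets. The number of agents determines which experiments fit.

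**Theorem 4.3 (Analysis of Algorithm 1)** *Suppose Assumption 4.2 holds and $W\le T$. Let $(W/T)^{1/2}\le\rho\le(W/T)^{1/(\kappa+1)}$ and $\varepsilon=(W/(\rho T))^{1/\kappa}$. Then*
$$\mathbb E\,\mathrm{Reg}(T)\le14H\rho T,\qquad \mathbb E\,\mathrm{CV}(T)\le6HT\Big(\frac{W}{\rho T}\Big)^{1/\kappa}.$$
*At the largest $\rho$, the expected total is at most $20HW^{1/3}T^{2/3}$ for one agent and $20HW^{1/4}T^{3/4}$ for several.*

On the classes of Theorem 4.1 with fixed $I$, we have $W=O(km\log T)$. Taking $N$ of order $1/\rho$ shows that the two theorems match up to logarithms. We do not claim that the dependence on $H$, $I$ or $C$ is optimal. The proof is in Appendix B.

The separation also holds for a class that does not change with $T$.

**Corollary 4.4 (One neuron)** *Consider the project game with $k=1$, states on the unit sphere of $\mathbb R^3$, and*
$$g(s)=c_0-(\langle w,s\rangle-c_1)_+,\qquad \|w\|\le1,\quad c_0\in[0,\tfrac14],\quad c_1\in[\tfrac34,1].$$
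*The minimax expected total, over these parameters and all i.i.d. state distributions, is $\tilde\Theta(T^{2/3})$ with one agent and $\tilde\Theta(T^{3/4})$ with two.*

## 5 NECESSITY OF THE ELUDER DIMENSION FOR TWO AGENTS

We now ask which classes keep the rate $T^{2/3}$ when there are two agents.

**The game of a class** Let $\mathcal F$ be a finite class of functions from a finite set $\mathcal U$ to $[0,1/4]$. Consider the two-agent project game with $k=1$. A state is a triple $s=(u,c,\tau)$, where $u\in\mathcal U$, $c$ is a value taken by some function in $\mathcal F$, and $\tau=\pm1$. The unknown $f\in\mathcal F$ determines
$$g_f(s)=\tau(f(u)-c).$$
Let $\mathfrak R_T(\mathcal F)$ be the minimax expected total when the states are chosen adaptively.

We use the eluder dimension with a fixed base function, at a single scale. Let $\dim(\delta)$ be the largest $n$ for which there are $f_0,\dots,f_n\in\mathcal F$ and $u_1,\dots,u_n\in\mathcal U$ with
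$$\delta<|f_j(u_j)-f_0(u_j)|\le4\delta,\qquad\sum_{l<j}(f_j(u_l)-f_0(u_l))^2\le\delta^2\qquad(j\in[n]).\tag{1}$$

**Theorem 5.1 (Every finite class)** *Let $T\ge2$ and $\Gamma=\sup_{0<\delta\le1/100}\min\{\delta T,\ \dim(\delta)/\delta^2,\ \sqrt T/\delta\}$. With absolute implied constants,*
$$\mathfrak R_T(\mathcal F)=\Omega(\Gamma),\qquad \mathfrak R_T(\mathcal F)=O\big((\Gamma+T^{2/3})\log(|\mathcal F|T)\log T\big).$$

Define the truncated dimension $\bar d=\sup_{\delta\le1/100}\min\{\dim(\delta),1/\delta\}$. Weighted geometric means of the three terms give $\Gamma\le\bar d^{1/3}T^{2/3}$. Conversely, fix $\delta$ with $d'=\min\{\dim(\delta),1/\delta\}\ge1$. At $T=\lceil d'/\delta^3\rceil$ we have $\Gamma\ge d'/\delta^2\ge\frac12d'^{1/3}T^{2/3}$.

Hence a guarantee $D\cdot T^{2/3}$ valid for all $T$ requires $D=\Omega(\bar d^{1/3})$, and $D=(1+\bar d)^{1/3}$ suffices up to logarithms. In this game, the complexity measure proposed in [SaC] is unavoidable for each individual class. The proof is in Appendix C.

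## A PROOF OF THEOREM 4.1: LOWER BOUND

**Proof** Use the project game with $m$ blocks of $N$ states each. Put
$$n=\frac{T}{mN}\ge32k,\qquad \varepsilon=\frac18\Big(\frac kn\Big)^{1/\kappa},\qquad Z_0=\frac{\varepsilon nN}{32}.$$
A game is indexed by $(v_1,\dots,v_m)$. Each $v_j$ is either $\emptyset$ or a pair $(s,a)$ with $s$ in block $j$. Set $g=0$ at the listed pairs and $g=\varepsilon$ elsewhere. Let $\mathrm{Reg}_j$ and $\mathrm{CV}_j$ be the losses in episodes whose state lies in block $j$.

Fix $j$ and all coordinates other than $v_j$. Let $\mathbb P_0$ and $\mathbb P_{s,a}$ be the laws of the interaction when $v_j=\emptyset$ and $v_j=(s,a)$. We claim that
$$\mathbb E_0\mathrm{CV}_j\le Z_0\quad\Longrightarrow\quad\frac1{kN}\sum_{s,a}\mathbb E_{s,a}\mathrm{Reg}_j\ge\frac n8,\tag{2}$$
where $s$ ranges over block $j$. Assume the left side.

*The project is rarely recommended.* Let $n_s$ be the number of visits to $s$, and let $X_s$ be the sum of $x_{11}$ over these visits. Define $A_s=\{n_s\ge n/2,\ X_s\le n/4\}$. Chebyshev's inequality gives $\mathbb P_0(n_s<n/2)\le4/n\le1/8$. By (F2), $\sum_s\mathbb E_0X_s\le nN/32$. By Markov's inequality, the average over $s$ of $\mathbb P_0(X_s>n/4)$ is then at most $1/8$. So the average of $\mathbb P_0(A_s)$ is at least $3/4$.

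*Little information is collected.* Let $Y$ be the number of plays of $(0,1)$ in block $j$. By (F3) and the chain rule,
$$\frac1{kN}\sum_{s,a}\mathrm{KL}(\mathbb P_0\|\mathbb P_{s,a})\le\frac{4\varepsilon^2\,\mathbb E_0Y}{kN}.$$
With one agent, $\mathbb E_0Y\le nN$, and the right side is at most $4\varepsilon^2n/k=1/16$. With several agents, (F3) gives $\mathbb E_0Y\le Z_0$, and the right side is at most $\varepsilon^3n/(8k)<1/16$. By Pinsker's and Jensen's inequalities, the average of $\mathrm{TV}(\mathbb P_0,\mathbb P_{s,a})$ is at most $1/4$.

It follows that the average of $\mathbb P_{s,a}(A_s)$ is at least $1/2$. Under $\mathbb P_{s,a}$, fact (F1) gives $\mathrm{Reg}_j\ge n_s-X_s\ge n/4$ on $A_s$. This proves (2).

Now draw the $v_j$ independently, each equal to $\emptyset$ with probability $1/2$ and to a uniform pair otherwise. By (2), every $j$ satisfies
$$\frac{\mathbb E\,\mathrm{CV}_j}{Z_0}+\frac{\mathbb E\,\mathrm{Reg}_j}{n/8}\ge\frac12.$$
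Averaging over $j$ gives
$$\frac{\mathbb E\,\mathrm{CV}(T)}{\varepsilon T/32}+\frac{\mathbb E\,\mathrm{Reg}(T)}{T/(8N)}\ge\frac12.$$
One of the two terms is at least $1/4$, and this must then hold in some game of the class. ∎

**Proof of Corollary 4.4** Take $k=m=1$ above. Let $N=1$ for one agent and $N=\lfloor T^{1/4}\rfloor$ for two. In both cases $N\le2/\varepsilon$.

Choose a maximal set of unit vectors with pairwise inner products at most $1-\varepsilon$. The caps $\{s:\langle w,s\rangle>1-\varepsilon\}$ around them cover the sphere, and each has relative area $\varepsilon/2$. So the set has at least $2/\varepsilon$ points, and we use $N$ of them as states. The choices $c_0=\varepsilon$, $c_1=1-\varepsilon$, with $w$ equal to zero or to a state, realize every game of the class. Theorem 4.1 gives the lower bounds.

For the upper bounds, $g$ is Lipschitz in its five parameters and $\frac12+g\in[\frac14,\frac34]$. A grid of size polynomial in $T$ therefore satisfies Assumption 4.2 with $C=1$. Apply Theorem 4.3. ∎

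## B PROOF OF THEOREM 4.3: UPPER BOUND

The range of $\rho$ ensures that $\rho\le\varepsilon\le1$. Fix an episode $t$. Let $e(h,z)\in[0,1]$ be the largest TV distance between a true component at $(h,z)$ and its estimate. For the occupancy $x\in\mathcal P$ of a policy $\sigma$, define
$$\mathrm{err}(x)=3H\langle e,x\rangle=3\sum_h\hat{\mathbb E}^\sigma e(h,z_h),\qquad W_t=9H^2CK\,\langle e^2,x_t\rangle.$$

### B.1 ESTIMATION ERROR

**Lemma B.1** $\mathbb E\sum_tW_t\le W$.

**Proof** Fix a component $Q$, with inputs $z^t$ and observations $y^t$. The component $\psi_h$ has no input. The Bayes predictions telescope, so
$$\prod_t\hat Q_t(y^t|z^t)\ge|\mathcal M|^{-1}\prod_tQ^\circ(y^t|z^t).$$
Taking logarithms and expectations gives $\mathbb E\sum_t\mathrm{KL}(Q(\cdot|z^t)\|\hat Q_t(\cdot|z^t))\le L$.

Let $\mathcal K_t$ be the sum of these divergences over all steps and components, averaged over the true trajectory of $\sigma_t$. Then $\mathbb E\sum_t\mathcal K_t\le H(I+3)L$.

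Let $p$ and $\hat p$ be the true and estimated laws of $(z_1,\dots,z_H)$ under $\sigma_t$. By the chain rule, $\sum(\sqrt{\hat p}-\sqrt p)^2\le\mathrm{KL}(p\|\hat p)\le\mathcal K_t$. The variable $F=H^{-1}\sum_he(h,z_h)^2$ lies in $[0,1]$, and Pinsker's inequality gives $\mathbb E_pF\le\mathcal K_t/2$. Since $\hat p\le2p+2(\sqrt{\hat p}-\sqrt p)^2$, we obtain
$$\langle e^2,x_t\rangle=\mathbb E_{\hat p}F\le3\mathcal K_t.$$
Summing over $t$ proves the lemma. ∎

### B.2 COMPARING THE TRUE AND ESTIMATED GAMES

**Lemma B.2** *Let $\sigma$ have occupancy $x\in\mathcal P$.*

*(a) $|V^\sigma/H-\hat v(x)|\le\mathrm{err}(x)$.*

*(b) $\mathrm{CV}^\sigma/H\le\hat c(x)+3\max_{y\in\mathcal P}\mathrm{err}(y)$.*

*(c) If $\sigma$ is obedient in the true game, there is $\tilde x\in\mathcal P$ with $\hat c(x)\le\mathrm{err}(x)+\mathrm{err}(\tilde x)$. If $I=1$, it also satisfies $\hat c(\tilde x)\le\hat c(x)$.*

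**Proof** Couple the true and estimated trajectories step by step. Their TV distance is at most $2\sum_h\hat{\mathbb E}^\sigma e(h,z_h)=\frac23\mathrm{err}(x)$. Replacing $R$ by $\hat R$ changes the normalized value by at most $\frac13\mathrm{err}(x)$. This gives (a).

Fix an agent and a modification $\varphi$. Let $G_h(s)$ and $\hat G_h(s)$ be its true and estimated gains at $(h,s)$. Replacing $\psi_h$ by $\hat\psi_h$ changes the gain by at most $2\mathrm{TV}(\psi_h,\hat\psi_h)$, and $e(h,\cdot)\ge\mathrm{TV}(\psi_h,\hat\psi_h)$ everywhere. Replacing the rewards as well, we get
$$|G_h(s)-\hat G_h(s)|\le2\,\hat{\mathbb E}^\sigma[e(h,z_h)+e(h,\varphi z_h)\mid s_h=s].$$
Consider the policy that follows $\sigma$ before step $h$, issues the modified recommendations at step $h$, and is obedient in $\hat M$ afterwards. Let $x^{\varphi,h}$ be its occupancy, and put $x^\varphi=H^{-1}\sum_hx^{\varphi,h}\in\mathcal P$. Since $\hat{\mathbb E}^\sigma e(h,\varphi z_h)\le\frac13\mathrm{err}(x^{\varphi,h})$,
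$$\frac1H\sum_h\hat{\mathbb E}^\sigma|G_h(s_h)-\hat G_h(s_h)|\le\mathrm{err}(x)+\mathrm{err}(x^\varphi).\tag{3}$$

For (b), take the agent attaining $\mathrm{CV}^\sigma$ and its true best modification, so that $G_h\in[0,1]$. Passing from the true to the estimated trajectory costs at most $\mathrm{err}(x)$. Then apply (3).

For (c), take the agent attaining $\hat c(x)$ and its best modification in $\hat M$ at every $(h,s)$. Set $\tilde x=x^\varphi$. Obedience gives $G_h\le0$, so (3) proves the first claim.

Now let $I=1$. A composition of modifications is a modification, so the agent cannot improve further in $\hat M$ once $\varphi_h$ has been applied. The policy of $x^{\varphi,h}$ therefore has no estimated violation from step $h$ on. Hence $\hat c(x^{\varphi,h})\le\hat c(x)$, and convexity gives the second claim. ∎

### B.3 EXPLORATION

Say that $y\in\mathcal P$ *has room* $\lambda>0$ if $\lambda y\le x$ coordinatewise for some $x\in\mathcal Q$.

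**Lemma B.3** *Every $y\in\mathcal P$ has room $\rho$. If $y$ has room $\lambda$, then $\lambda\,\mathrm{err}(y)^2\le W_t$.*

**Proof** Since $\rho\le\varepsilon$, the point $(1-\rho)\hat x+\rho y$ lies in $\mathcal Q$. This proves the first claim. It also shows that $\mathcal Q$ contains a point with all coordinates positive, so $x_t$ is positive.

Each $\hat P_h$ is a mixture of kernels from $\mathcal M$, with weights that do not depend on $z$. It therefore satisfies Assumption 4.2(2). For $h\ge2$,
$$\bar x(h,s,\omega,a,b)\le H^{-1}\hat\psi_h(\omega)\max_z\hat P_{h-1}(s|z).$$
At $h=1$ the state is fixed. Hence $\sum\bar x\le CK$.

First-order optimality of $x_t$ gives $\sum\bar x\,x/x_t\le\sum\bar x\le CK$ for all $x\in\mathcal Q$. If $\lambda y\le x$, then $y^2\le\bar x\,x/\lambda$. By the Cauchy–Schwarz inequality,
$$\langle e,y\rangle^2\le\langle e^2,x_t\rangle\sum\frac{y^2}{x_t}\le\frac{CK}{\lambda}\langle e^2,x_t\rangle.$$
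Multiplying by $9H^2\lambda$ proves the second claim. ∎

Let $x^\star\in\mathcal P$ be the occupancy in $\hat M$ of an obedient optimal policy of the true game. Put
$$D=\hat v(x^\star)-v_0,\qquad\gamma=\hat c(x^\star),\qquad\eta=\mathrm{err}(x^\star).$$
The next lemma is where the number of agents sets the exponent.

**Lemma B.4** $D\le8W_t/\varepsilon^\kappa$.

**Proof** Assume $D>0$. Then $\gamma>\varepsilon$ by the choice of $\hat x$. Take $\tilde x$ from Lemma B.2(c), and set
$$\lambda=\frac\varepsilon\gamma,\qquad\theta=\frac D2\gamma^{\kappa-2}\le\frac12,\qquad x=(1-\lambda)\hat x+\lambda\big[(1-\theta)x^\star+\theta\tilde x\big].$$
We check that $x\in\mathcal Q$. The bracket has value at least $(1-\theta)(v_0+D)\ge v_0+D-\theta\ge v_0$, so $\hat v(x)\ge v_0$. By convexity, $\hat c(x)\le2\varepsilon+\lambda\theta\,\hat c(\tilde x)$. The last term is at most $\varepsilon$ in both cases:

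- With one agent, $\hat c(\tilde x)\le\gamma$ and $\lambda\gamma=\varepsilon$.
- With several agents, $\hat c(\tilde x)\le1$ and $\lambda\theta=\varepsilon D/2$.

Thus $x^\star$ and $\tilde x$ both have room $\lambda\theta$. Lemmas B.2(c) and B.3 give
$$4W_t\ge\lambda\theta\gamma^2=\tfrac12D\,\varepsilon\gamma^{\kappa-1}\ge\tfrac12D\,\varepsilon^\kappa.$$
This is the claim. ∎

### B.4 PROOF OF THEOREM 4.3

**Constraint violation** By Lemmas B.2(b) and B.3, the violation in episode $t$ is at most $3H(\varepsilon+\sqrt{W_t/\rho})$. Lemma B.1 and the Cauchy–Schwarz inequality give
$$\mathbb E\,\mathrm{CV}(T)\le3H\big(\varepsilon T+\sqrt{WT/\rho}\big)=3HT(\varepsilon+\varepsilon^{\kappa/2})\le6HT\varepsilon.$$

**Regret** The point $x_t$ lies in $\mathcal Q$ and so has room 1. By Lemmas B.2(a) and B.3,
$$(V^\star-V^{\sigma_t})/H\le D+\eta+\rho+\sqrt{W_t}.\tag{4}$$
Suppose $D+\eta>0$. Let $\lambda=\min\{1,\rho/\eta,\varepsilon/\gamma\}$, reading division by zero as $\infty$. The point $(1-\lambda)\hat x+\lambda x^\star$ has value at least $v_0-\lambda\eta\ge v_0-\rho$ and violation at most $2\varepsilon$. So $x^\star$ has room $\lambda$, and Lemma B.3 gives
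$$\eta\le\max\big\{\sqrt{W_t},\ W_t/\rho,\ \sqrt{W_t\gamma/\varepsilon}\big\}.$$
Lemmas B.2(c) and B.3 also give $\gamma\le2\sqrt{W_t/\rho}$. The third entry is therefore at most
$$\sqrt2\,\rho^{1/4}(W_t/\rho)^{1/2}(W_t/\varepsilon^2)^{1/4}.$$
By the weighted AM–GM inequality, $\eta\le\rho+W_t/\rho+W_t/\varepsilon^2$.

Combining this with (4) and Lemma B.4, we get, whatever the sign of $D+\eta$,
$$(V^\star-V^{\sigma_t})_+/H\le3\rho+2W_t/\rho+9W_t/\varepsilon^\kappa.$$
Sum over $t$ and apply Lemma B.1. Since $W/\rho\le\rho T$ and $W/\varepsilon^\kappa=\rho T$, the expected regret is at most $14H\rho T$. ∎

## C PROOF OF THEOREM 5.1: ELUDER CHARACTERIZATION

### C.1 LOWER BOUND

Fix $\delta\le1/100$ with $\dim(\delta)\ge1$, and a longest sequence satisfying (1). Put
$$N=\min\{\dim(\delta),\lceil\delta\sqrt T\rceil\},\qquad n=\lfloor T/N\rfloor,\qquad Z_0=\min\Big\{\frac{\delta n}2,\frac1{1000\delta^2}\Big\}.$$
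Let $s_j=(u_j,f_j(u_j),\tau_j)$, with the sign chosen so that $g_{f_0}(s_j)>\delta$. Note that $g_{f_j}(s_j)=0$.

The adversary runs phases $j=1,\dots,N$. Phase $j$ repeats $s_j$ until $n$ episodes have passed or the violation in this phase, *computed under $f_0$*, reaches $Z_0$. This rule depends only on the announced policies, so it is the same in every game. Any remaining episodes are arbitrary.

Let $\mathbb P_j$ be the law under $f_j$. By (F3), the sum of $x_{01}$ in any phase is at most $Z_0+1$. The unknown mean lies in $[1/4,3/4]$, so one sample at $u$ contributes at most $6(f_j(u)-f_0(u))^2$ to the divergence. For the interaction stopped at the end of phase $j$, (1) gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le6(Z_0+1)(\delta^2+16\delta^2)\le1/8.$$

Let $A_j$ be the event that phase $j$ ends without reaching $Z_0$. On $A_j$ the phase lasts $n$ episodes, and $\sum x_{11}\le n/2$ by (F2). The regret under $f_j$ is then at least $n/2$.

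If $\mathbb P_0(A_j)\ge1/2$ for some $j$, Pinsker's inequality gives $\mathbb P_j(A_j)\ge1/4$, so $\mathbb E_j\mathrm{Reg}(T)\ge n/8$. Otherwise $\mathbb E_0\mathrm{CV}(T)\ge NZ_0/2$. Hence
$$\mathfrak R_T(\mathcal F)=\Omega\big(\min\{T/N,\ \delta T,\ N/\delta^2\}\big).$$
Finally, $N/\delta^2\ge\min\{\dim(\delta)/\delta^2,\sqrt T/\delta\}$ and $T/N\ge\min\{T,\sqrt T/(2\delta)\}$. Taking the supremum over $\delta$ completes the proof. ∎

### C.2 UPPER BOUND

Put $G=\Gamma+100T^{2/3}$. Each episode costs at most 2, so we may assume $G\le T$. Let $p=G/T$ and $q=\sqrt T/G\le1/100$. If $p<\delta<q$, then both $\delta T$ and $\sqrt T/\delta$ exceed $\Gamma$. Therefore
$$\dim(\delta)\le\Gamma\delta^2\qquad(p<\delta<q).\tag{5}$$

**Estimation** Let $f^\star$ be the true function, and write $s^t=(u^t,c^t,\tau^t)$ for the state in episode $t$. A *test* recommends $(0,1)$ and yields a Bernoulli sample with mean $\frac12+g_{f^\star}(s^t)$.

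Let $\hat g_t$ be the posterior mean of $g_f(s^t)$, given the uniform prior and the past tests. Put $\xi_t=|\hat g_t-g_{f^\star}(s^t)|$. The telescoping argument of Lemma B.1 and Pinsker's inequality give
$$\mathbb E\sum_{\text{tests}}\xi_t^2\le\Lambda:=\log|\mathcal F|.\tag{6}$$

We also use the least-squares confidence sets $\mathcal F_t$ of Russo & Van Roy (2013). For a finite class and bounded noise, they have the following guarantee with $\beta=O(\log(|\mathcal F|T))$. With probability at least $1-1/T$, every $\mathcal F_t$ contains $f^\star$, and every $f\in\mathcal F_t$ satisfies
$$\sum_{\text{tests }l<t}(f(u^l)-f^\star(u^l))^2\le\beta.\tag{7}$$
The failure event adds at most 2 to the expected total. We bound the losses outside it.

**Algorithm** Let $\Delta_t$ be the minimum of $|\hat g_t-g_f(s^t)|$ over those $f\in\mathcal F_t$ with $g_f(s^t)\le0$, and let $f_t$ attain it. If there is no such $f$, put $\Delta_t=\infty$. With probability $p$, test. Otherwise apply the first rule that fits:

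1. If $\Delta_t\le8p$, recommend $(1,1)$.
2. If $\Delta_t\ge q$, recommend $(0,0)$.
3. Test.

The random tests cost at most $2G$ in expectation. Every episode is a test with probability at least $p$, so (6) gives $\mathbb E\sum_{t\le T}\xi_t^2\le\Lambda/p$.

**Rule 1** There is no regret, and the violation is $(g_{f^\star}(s^t))_+\le8p+\xi_t$. Since $G^3\ge T^2$, the expected sum is at most $8G+\sqrt{T\Lambda/p}\le8G+G\sqrt\Lambda$.

**Rule 2** There is no violation. Regret occurs only if $g_{f^\star}(s^t)\le0$, in which case $\xi_t\ge\Delta_t\ge q$. The expected number of such episodes is at most $\Lambda/(pq^2)=\Lambda G$.

**Rule 3** If $\xi_t>\Delta_t/4$, then $\xi_t>2p$. By (6), the expected number of such tests is at most $\Lambda/(4p^2)\le\Lambda G$.

In every other test under this rule, the gap $|f_t(u^t)-f^\star(u^t)|$ lies in $(6p,2q)$. It therefore lies in $(2\delta,4\delta]$ for some power of two $\delta\in(p,q)$. There are at most $\log_2T$ such scales.

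Fix one scale, and distribute its tests, in time order, among $\lfloor\beta/\delta^2\rfloor+1$ lists. By (7), when test $t$ arrives, the sum of $(f_t-f^\star)^2$ over some list is at most $\delta^2$. Append $t$ to that list. Each list then satisfies (1) with base function $f^\star$, so its length is at most $\dim(\delta)$. By (5), the scale contains at most $(\beta+1)\Gamma$ tests.

Adding the contributions gives an expected total of $O(G\log(|\mathcal F|T)\log T)$. ∎
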